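# Locally Farkas-Minkowski Systems in Random Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**

The union of two locally Farkas-Minkowski (LFM) linear inequality systems in $\mathbb R^n$, $n\ge 2$, is LFM when the relative interiors of their solution sets meet, and it may fail to be so when these sets only touch. This paper determines how often it fails. When both solution sets are compact with non-empty interior, and their contact is random according to the kinematic contact measure, we obtain the exact probability that the union is LFM. Each system enters the formula through the intrinsic volumes of its solution set and through $n-1$ further numbers, the probabilities that the LFM property survives the addition of a random touching flat of dimension $1,\dots,n-1$. We prove that these numbers can be prescribed arbitrarily in $[0,1]$. In contrast, if the solution set is also semialgebraic, one of them equals $1$ only when the system is locally polyhedral. The same formula gives the probability that the Haar dual problem is solvable for an independent cost vector with a density.

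**Key Words:** semi-infinite linear inequality systems, locally Farkas-Minkowski systems, contact measures, curvature measures, Haar duality.

**AMS subject classification:** 90C34, 15A39, 52A22.

## 1 Introduction

Let $\sigma=\{a_t'x\ge b_t,\ t\in T\}$ be a consistent system in $\mathbb R^n$, with an arbitrary index set and solution set $F$. Puente and Vera de Serio (1999) call $\sigma$ *locally Farkas-Minkowski* (LFM) when, at each $x\in F$, the cone $A(\sigma,x)$ generated by the active gradients contains every inner normal of $F$. They proved that the union of two LFM systems is LFM if $\operatorname{ri}F^1\cap\operatorname{ri}F^2\ne\emptyset$ (their Theorem 4.3). A disk and a tangent half-plane show that this hypothesis cannot be dropped (their Example 4.2), although finite systems never need it. We ask which behaviour is the typical one: *if the solution sets of two LFM systems merely touch, what is the probability that the union is LFM?*

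For a given pair, the union is LFM exactly when the solution sets have the strong conical hull intersection property. Criteria for it can be found in Bauschke et al. (1999) and Li et al. (2007), and Pataki (2017) characterized the corresponding good behaviour of semidefinite systems. Genericity theorems, such as those of Borwein and Moors (2009) and Dür et al. (2017), show that closedness or strong duality holds for most data. They do not answer our question, because the touching positions themselves form a null set. The closest result we know is due to Jiang and Sturmfels (2021), who determined the Zariski closure of the set of subspaces that give a non-closed projection of the semidefinite cone. It concerns that particular cone and provides no probabilities.

We answer the question for all LFM systems whose solution sets are convex bodies, that is, compact convex sets with non-empty interior. The relevant quantities are

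$$p_j(\sigma)=\frac1{V_j(F)}\int_{\{x\in F:\ \dim A(\sigma,x)=n-j\}}\gamma(A(\sigma,x))\,d\mathcal H^j(x),\qquad 0\le j\le n-1,$$

where $V_j$ is the $j$-th intrinsic volume, $\gamma$ the normalized solid angle and $\mathcal H^j$ the Hausdorff measure. One always has $p_{n-1}=1$. For these systems we prove the following.

* The probability in question is an explicit weighted mean of the products $p_j(\sigma^1)\,p_{n-1-j}(\sigma^2)$. A local version holds for unbounded solution sets as well (Theorem 3.1 and Corollary 3.1).
* Every point of the closed cube $[0,1]^{n-1}$ equals $(p_0,\dots,p_{n-2})$ for some system that is not locally polyhedral (Theorem 4.1).
* If $F$ is semialgebraic and $p_j=1$ for a single $j\le n-2$, then $\sigma$ is locally polyhedral (Theorem 4.2).

The model of random contact is classical. It was introduced by Firey (1974), applied to colliding dice by McMullen (1974), and related to curvature measures by Schneider (1978); see Schneider and Weil (2008), Section 8.5. That theory gives the probability that the contact occurs in prescribed parts of the two boundaries. We also rely on the description by Hug (1998) of curvature measures on singular points. Our contribution is to identify the LFM event in this model, to compute its probability, and to determine the possible values of the resulting invariants.

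Section 2 collects the notation and the known results that we use. The formula is proved in Section 3, and the numbers $p_j$ are studied in Section 4. Section 5 treats dual solvability and a semidefinite example.

## 2 Preliminaries and Notation

Throughout, $n\ge2$. For a convex set $F$ and $x\in F$, $N(F,x)$ is the cone of outer normals at $x$, and $h_F$ is the support function. The active cone of $\sigma$ is $A(\sigma,x)=\operatorname{cone}\{a_t: a_t'x=b_t\}$. Thus $\sigma$ is LFM if, and only if,

$$A(\sigma,x)=-N(F,x)\quad\text{for all }x\in F .$$

The system is *Farkas-Minkowski* (FM) if each of its linear consequences follows from a finite subsystem. It is *locally polyhedral* (LOP) if the positive polar of $A(\sigma,x)$ is the cone of feasible directions at each $x\in F$. We use three facts from Puente and Vera de Serio (1999), Theorems 3.2, 3.3, 3.6 and Remark 3.1:

* If $F$ is bounded, the LFM and FM properties are equivalent.
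* If $F$ is bounded, $\sigma$ is LOP exactly when it is LFM and $F$ is a polytope.
* The system of all supporting half-spaces of a closed convex set is LFM.

A rigid motion $g=(\rho,z)\in SO(n)\times\mathbb R^n$ acts by $gy=\rho y+z$. The system $g\sigma=\{(\rho a_t)'(x-z)\ge b_t,\ t\in T\}$ has solution set $gF$, and $A(g\sigma,gy)=\rho A(\sigma,y)$. The Haar probability measure of $SO(n)$ is $\nu$. We put $\omega_k=\mathcal H^{k-1}(\mathbb S^{k-1})$, and the angle of a $k$-dimensional convex cone $C$ is $\gamma(C)=\mathcal H^{k-1}(C\cap\mathbb S^{n-1})/\omega_k$.

We next recall the integral representation of curvature measures (Zähle (1986); Schneider (2014), Sections 2.6 and 4.2). Let $F\neq\mathbb R^n$ be non-empty, closed and convex. The points at distance $1$ from $F$ form a $C^{1,1}$ hypersurface $M$. For $w\in M$, let $x(w)$ be the nearest point of $F$ and let $u(w)=w-x(w)$. These maps are Lipschitz, and they identify $M$ with the set of pairs $(x,u)$ such that $u\in N(F,x)\cap\mathbb S^{n-1}$.

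At almost every $w$, the differential $S(w)$ of $u$ exists and is a symmetric operator on $u(w)^\perp$ with eigenvalues in $[0,1]$. The differential of $x$ is then $R(w)=I-S(w)$. Define functions $\delta_j\ge0$ and measures $\Lambda_j$ on $M$ by

$$\det(R+sS)=\sum_{j=0}^{n-1}\delta_j\,s^{\,n-1-j},\qquad d\Lambda_j=\omega_{n-j}^{-1}\,\delta_j\,d\mathcal H^{n-1}. \tag{2.1}$$

The images of $\Lambda_j$ under $x(\cdot)$ and $u(\cdot)$ are the curvature measure $\Phi_j(F,\cdot)$ and the area measure $\Psi_j(F,\cdot)$. For compact $F$, both have total mass $V_j(F)$.

For $0\le j\le n-1$, consider the Borel sets

$$X_j=\{x\in F:\dim N(F,x)=n-j\},\qquad M_j=\{w\in M: x(w)\in X_j\}.$$

Hug (1998) proved that every Borel set $Y\subset M_j$ satisfies

$$\Lambda_j(Y)=\frac1{\omega_{n-j}}\int_{X_j}\mathcal H^{n-1-j}\big(\{u\in N(F,x)\cap\mathbb S^{n-1}: x+u\in Y\}\big)\,d\mathcal H^j(x). \tag{2.2}$$

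Colesanti and Hug (2000) give the analogue for functions.

**Lemma 2.1.** *(i) Wherever $R(w)$ exists, it vanishes on $u(w)^\perp\cap\operatorname{span}N(F,x(w))$. Consequently, $\delta_i=0$ almost everywhere on $M_j$ if $i>j$.*

*(ii) For $\Lambda_j$-almost every $w\in M_j$, $u(w)\in\operatorname{ri}N(F,x(w))$.*

*Proof.* (i) Write $w=x+u$ and take $v\in N(F,x)$. For small $s\geq 0$, the curve $x+(u+sv)/\|u+sv\|$ lies in $M$ and has constant nearest point $x$. Its initial velocity is the projection of $v$ on $u^\perp$, and these projections span the stated subspace. On $M_j$ this gives $\operatorname{rank}R\le j$. Each term of $\delta_i$ contains $i$ eigenvalues of $R$ as factors, so $\delta_i=0$ for $i>j$.

(ii) The relative boundary of an $(n-j)$-dimensional convex cone meets the sphere in an $\mathcal H^{n-1-j}$-null set. Apply (2.2). □

## 3 Unions of LFM Systems in Contact

**Definition 3.1.** For an LFM system $\sigma$ with $F\ne\mathbb R^n$, a Borel set $\beta\subset\mathbb R^n$ and $0\le j\le n-1$, let

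$$W_j(\sigma,\beta)=\int_{\{x\in F\cap\beta:\ \dim A(\sigma,x)=n-j\}}\gamma(A(\sigma,x))\,d\mathcal H^j(x).$$

If $F$ is a convex body, let $p_j(\sigma)=W_j(\sigma,\mathbb R^n)/V_j(F)$.

By (2.2),

$$W_j(\sigma,\beta)=\Phi_j(F,\beta\cap X_j). \tag{3.1}$$

Hence $0\le p_j\le1$, and $p_{n-1}=1$ by Lemma 2.1(i). If $F$ is a polytope, then $X_j$ is the union of the relative interiors of the $j$-faces, and all the $p_j$ equal $1$.

Fix two LFM systems $\sigma^1,\sigma^2$ whose solution sets $F^1,F^2$ differ from $\mathbb R^n$, and assume that $\operatorname{int}F^1\ne\emptyset$. The set of *contact positions* is

$$\mathcal C=\{g:\ F^1\cap gF^2\ne\emptyset,\ \ \operatorname{ri}F^1\cap\operatorname{ri}gF^2=\emptyset\}.$$

These are exactly the consistent positions to which the union theorem does not apply. If $(\rho,z)\in\mathcal C$, then $z$ is a boundary point of the convex set $F^1-\rho F^2$. The *contact measure* of a Borel set $E\subset\mathcal C$ is

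$$\mu(E)=\int_{SO(n)}\mathcal H^{n-1}(\{z:(\rho,z)\in E\})\,d\nu(\rho),$$

and we work with its completion.

We first parametrize $\mathcal C$. Objects attached to $F^i$ carry the index $i$, and we abbreviate $x_i=x_i(w_i)$, $u_i=u_i(w_i)$. Put

$$Z=\{(w_1,w_2,\rho)\in M^1\times M^2\times SO(n):\ \rho u_2=-u_1\},\qquad \Gamma(w_1,w_2,\rho)=(\rho,\ x_1-\rho x_2).$$

The separation theorem gives $\Gamma(Z)=\mathcal C$. For fixed $(w_1,w_2)$, the admissible rotations form a coset of a copy of $SO(n-1)$, which carries an invariant probability measure. Let $\zeta$ be the measure on $Z$ obtained by integrating these probabilities against $\omega_n^{-1}\,d\mathcal H^{n-1}(w_1)\,d\mathcal H^{n-1}(w_2)$. On $H=u_1^\perp$, define

$$\tilde S_2=\rho S_2\rho^{-1},\qquad \tilde R_2=I-\tilde S_2,\qquad J=|\det(S_1\tilde R_2+R_1\tilde S_2)| .$$

The next lemma is the non-smooth form of a known expression for the contact measure; see Solanes (2017), Corollary 10, where the smooth case is attributed to Teufel.

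**Lemma 3.1.** *For $\mu$-almost every $g$, the fibre $\Gamma^{-1}(g)$ is a single point. Every Borel set $Y\subset Z$ satisfies*

$$\mu(\Gamma(Y))=\int_YJ\,d\zeta . \tag{3.2}$$

*Moreover, if $S_1(w_1)$ and $S_2(w_2)$ exist, the mean of $J$ over the admissible rotations is*

$$\sum_{j=0}^{n-1}\binom{n-1}{j}^{-1}\delta^1_j(w_1)\,\delta^2_{n-1-j}(w_2). \tag{3.3}$$

*Proof.* Smooth local sections of $SO(n)\to\mathbb S^{n-1}$ give local bi-Lipschitz parametrizations of $Z$ by $M^1\times M^2\times SO(n-1)$. They are differentiable wherever $S_1$ and $S_2$ exist. At such a point, write a tangent vector as $(\xi_1,\rho^{-1}\xi_2,\Omega\rho)$, with $\xi_1,\xi_2\in H$ and $\Omega$ skew-symmetric. Differentiating $\rho u_2=-u_1$ and $z=x_1-\rho x_2$ yields

$$\Omega u_1=S_1\xi_1+\tilde S_2\xi_2,\qquad dz=R_1\xi_1-\tilde R_2\xi_2-\Omega\rho x_2 .$$

The operator $\Omega$ is determined by $\Omega u_1\in H$ and by its compression $\Omega_H$ to $H$. Thus $(\xi_1,\xi_2,\Omega_H)$ are free coordinates on the tangent space. The volume elements of $\zeta$ and $\nu$ are $\omega_n^{-1}d\xi_1\,d\xi_2\,d\Omega_H$ and $\omega_n^{-1}d(\Omega u_1)\,d\Omega_H$, with the same normalization of $d\Omega_H$. Notice that $dz\in H$ when $\Omega=0$.

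Apply the coarea formula to the projection $Z\to SO(n)$, and then the area formula to $z$ on each of its fibres (Federer (1969), 3.2.22). The product of the two Jacobians is the absolute determinant of the map that sends $(\xi_1,\xi_2,\Omega_H)$ to $\Omega$ and the $H$-component of $dz$. The term $\Omega\rho x_2$ depends on $\Omega$ alone, so it does not affect this determinant. Since $S_1$ and $R_1$ commute, the product equals

$$\left|\det\begin{pmatrix}S_1&\tilde S_2\\ R_1&-\tilde R_2\end{pmatrix}\right|=J .$$

Therefore

$$\int_{\mathcal C}\#\big(Y\cap\Gamma^{-1}(g)\big)\,d\mu(g)=\int_YJ\,d\zeta .$$

The right-hand side is finite for compact $Y$, so almost every fibre is countable. The fibre over $g=(\rho,z)$ corresponds to the pairs $(x,u)$ with $x$ in the convex set $F^1\cap gF^2$ and $u$ a unit vector of the pointed convex cone $N(F^1-\rho F^2,z)$. Such a set is countable only if it is a single point. This proves the first assertion and (3.2).

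By continuity in the two operators, it suffices to prove (3.3) when $S_1,S_2$ are invertible. Then $B_1=S_1^{-1}R_1$ and $B_2=\tilde R_2\tilde S_2^{-1}$ are symmetric and positive semidefinite, and

$$J=\det S_1\,\det S_2\,\det(B_1+B_2).$$

Diagonalize $B_1$. The last determinant is the sum, over all index sets, of the product of the corresponding eigenvalues of $B_1$ and the complementary principal minor of $B_2$. Under a uniform rotation of $H$, all principal minors of $B_2$ of order $n-1-j$ have the same mean. This mean is $\binom{n-1}{j}^{-1}s_{n-1-j}(B_2)$, where $s_k$ denotes the $k$-th elementary symmetric function of the eigenvalues. Finally, $\delta^i_k=\det S_i\cdot s_k(B_i)$ by (2.1). □

Put

$$\alpha_j=\frac{\omega_{n-j}\,\omega_{j+1}}{\omega_n\binom{n-1}{j}} .$$

For almost every $g$ we may write $F^1\cap gF^2=\{x_g\}$ and $y_g=g^{-1}x_g$. Lemma 3.1 recovers the formula of Schneider (1978):

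$$\mu\{g: x_g\in\beta_1,\ y_g\in\beta_2\}=\sum_{j=0}^{n-1}\alpha_j\,\Phi_j(F^1,\beta_1)\,\Phi_{n-1-j}(F^2,\beta_2). \tag{3.4}$$

The LFM positions obey the same formula, with $W_j$ in place of $\Phi_j$.

**Theorem 3.1.** *Let $\sigma^1,\sigma^2$ be LFM systems with $F^1,F^2\ne\mathbb R^n$ and $\operatorname{int}F^1\ne\emptyset$.*

*(i) For $\mu$-almost every $g\in\mathcal C$, the system $\sigma^1\cup g\sigma^2$ is LFM if, and only if,*

$$\dim A(\sigma^1,x_g)+\dim A(\sigma^2,y_g)=n+1 . \tag{3.5}$$

*In that case it is also FM and LOP. Otherwise, its active cone at $x_g$ lies in a hyperplane.*

*(ii) For all Borel sets $\beta_1,\beta_2\subset\mathbb R^n$,*

$$\mu\{g:\ \sigma^1\cup g\sigma^2\text{ is LFM},\ x_g\in\beta_1,\ y_g\in\beta_2\}=\sum_{j=0}^{n-1}\alpha_j\,W_j(\sigma^1,\beta_1)\,W_{n-1-j}(\sigma^2,\beta_2).$$

*Proof.* By Lemma 3.1 we may assume that $g$ has a unique preimage $(w_1,w_2,\rho)$, at which $S_1,S_2$ exist and $J>0$. Put $N_1=N(F^1,x_g)$ and $N_2=\rho N(F^2,y_g)$, so that $u_1\in N_1$ and $-u_1\in N_2$. The union has solution set $\{x_g\}$ and active cone $-(N_1+N_2)$. Hence it is LFM if, and only if, $N_1+N_2=\mathbb R^n$. As a point is a polytope, the union is then FM and LOP.

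Let $v\in H\cap\operatorname{span}N_1\cap\operatorname{span}N_2$. Lemma 2.1(i) gives $R_1v=\tilde R_2v=0$. Then $\tilde S_2v=v$ and $(S_1\tilde R_2+R_1\tilde S_2)v=0$. Since $J>0$, it follows that $v=0$. The two spans therefore meet exactly in the line $\mathbb Ru_1$, and

$$\dim(N_1+N_2)=\dim N_1+\dim N_2-1 . \tag{3.6}$$

If (3.5) fails, the active cone thus lies in a hyperplane, and the union is not LFM.

Condition (3.5) says that $(w_1,w_2)\in M^1_j\times M^2_{n-1-j}$ for some $j\in\{0,\dots,n-1\}$. On this product, Lemma 2.1(i) annihilates all terms of (3.3) except the $j$-th. So the marginal of $J\,d\zeta$ on it is the restriction of

$$\alpha_j\,\Lambda^1_j\otimes\Lambda^2_{n-1-j}. \tag{3.7}$$

By Lemma 2.1(ii), almost every $g$ satisfying (3.5) has $u_1\in\operatorname{ri}N_1$ and $-u_1\in\operatorname{ri}N_2$. Then $0\in\operatorname{ri}(N_1+N_2)$, so this cone is a linear subspace. By (3.6) it is $\mathbb R^n$, which proves (i).

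For (ii), evaluate (3.7) on the pairs of $M^1_j\times M^2_{n-1-j}$ with $x_1\in\beta_1$ and $x_2\in\beta_2$, use (3.1), and sum over $j$. □

For two convex bodies, $0<\mu(\mathcal C)<\infty$, and a *random contact* is a motion with distribution $\mu/\mu(\mathcal C)$. Dividing the formula in Theorem 3.1(ii) by (3.4) answers our question.

**Corollary 3.1.** *Let $\sigma^1,\sigma^2$ be LFM systems whose solution sets are convex bodies. At a random contact, their union is LFM with probability*

$$\mathbb P(\sigma^1,\sigma^2)=\frac{\sum_{j=0}^{n-1}\alpha_jV_j(F^1)V_{n-1-j}(F^2)\;p_j(\sigma^1)\,p_{n-1-j}(\sigma^2)}{\sum_{j=0}^{n-1}\alpha_jV_j(F^1)V_{n-1-j}(F^2)} . \tag{3.8}$$

Each $p_j$ is itself a probability of this kind. Let $F$ be a convex body, $1\le k\le n-1$ and $L=\mathbb R^k\times\{0\}$. The $k$-flats touching $F$ are the sets $q+\rho L$, where $q$ belongs to the relative boundary of the projection of $F$ on $\rho L^\perp$. A *random touching $k$-flat* is obtained by normalizing the measure $d\mathcal H^{n-1-k}(q)\,d\nu(\rho)$. Adding the flat to $\sigma$ means adding $n-k$ equations that define it, each written as two inequalities.

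**Corollary 3.2.** *Let $\sigma$ be an LFM system whose solution set is a convex body. The system obtained by adding a random touching $k$-flat is LFM with probability $p_{n-1-k}(\sigma)$.*

*Proof.* Take $\sigma^1=\sigma$, let $\sigma^2$ consist of the equations of $L$, and let $\beta_2$ be a unit cube of $L$. Both $W_i(\sigma^2,\beta_2)$ and $\Phi_i(L,\beta_2)$ equal $1$ for $i=k$ and $0$ otherwise.

The contact positions are $(\rho,q+\rho l)$ with $l\in L$, and $d\mu=d\mathcal H^k(l)\,d\mathcal H^{n-1-k}(q)\,d\nu(\rho)$. The flat does not depend on $l$, while $y_g$ is translated by $-l$. So imposing $y_g\in\beta_2$ and integrating over $l$ gives the measure on touching flats. Now divide the formula in Theorem 3.1(ii) by (3.4), with $\beta_1=\mathbb R^n$. □

**Example 3.1.** In the plane, $2\pi p_0$ is the sum of the exterior angles at the corners. If $\ell_i$ is the perimeter of $F^i$, then (3.8) reads

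$$\mathbb P(\sigma^1,\sigma^2)=\frac{p_0(\sigma^1)\,\ell_2+p_0(\sigma^2)\,\ell_1}{\ell_1+\ell_2}.$$

For the unit disk and the $2\times1$ rectangle in Example 4.2 of Puente and Vera de Serio (1999), this is $\pi/(\pi+3)$. For two Reuleaux triangles it is $1/2$.

**Example 3.2.** A solid circular cylinder in $\mathbb R^3$, of radius $r$ and height $h$, has $V_1=h+\pi r$ and $V_2=\pi r(r+h)$. It has no vertices, so $p_0=0$, while its two rims give $p_1=\pi r/(h+\pi r)$. Here $\alpha_0=\alpha_2=2$ and $\alpha_1=\pi/2$. For LFM representations of two such cylinders,

$$\mathbb P=\frac{\pi^2r^2}{8r(r+h)+(h+\pi r)^2}.$$

## 4 Properties of the Contact Probabilities

We now show that no relation links the numbers $p_0,\dots,p_{n-2}$. The first step is to read them from the support function. For a convex body $F$, let $U_j(F)$ be the set of unit vectors lying in the relative interior of some $(n-j)$-dimensional convex cone on which $h_F$ is linear. It is a countable union of compact sets.

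We shall use the following observation, valid for any convex cone $C$:

$$h_F\text{ linear on }C,\quad N(F,x)\cap\operatorname{ri}C\ne\emptyset\quad\Longrightarrow\quad C\subset N(F,x). \tag{4.1}$$

Indeed, $h_F(v)-v'x$ is then linear and non-negative on $C$, and it vanishes at a relative interior point.

**Lemma 4.1.** *If $\sigma$ is LFM and $F$ is a convex body, then $p_j(\sigma)=\Psi_j(F,U_j(F))/V_j(F)$.*

*Proof.* By Lemma 2.1(ii), $u(w)\in U_j(F)$ for $\Lambda_j$-almost every $w\in M_j$. Conversely, if $u(w)\in U_j(F)$, then (4.1) gives $w\in M_i$ for some $i\le j$. By Lemma 2.1(i), $\Lambda_j(M_i)=0$ for $i<j$. Hence $\Psi_j(F,U_j(F))=\Lambda_j(M_j)$, and (3.1) applies. □

In the next two lemmas, polytopes are $n$-dimensional. The normal fan of $P$ is $\mathcal N(P)$, and $\mathcal N_j(P)$ is the set of its cones of dimension $n-j$. The first lemma is a variant of the pulling refinement from polytope theory (see De Loera et al. (2010)).

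**Lemma 4.2.** *Let $P$ be a polytope and let $C\ne\{0\}$ be a polyhedral cone contained in a cone of $\mathcal N(P)$. There is a polytope $Q$ such that $\mathcal N(Q)$ refines $\mathcal N(P)$, contains $C$, and contains every cone of $\mathcal N(P)$ that meets $C$ only at $0$.*

*Proof.* Assume $0\in\operatorname{int}P$, and let $v_1,\dots,v_s$ be non-zero generators of $C$. For $0<\varepsilon<1$, put

$$Q_\varepsilon=\{x\in P:\ v_i'x\le(1-\varepsilon)h_P(v_i),\ i=1,\dots,s\}.$$

If $C\subset N(P,x_0)$, the constraints active at $(1-\varepsilon)x_0$ are exactly the new ones. So $C\in\mathcal N(Q_\varepsilon)$.

If $N(P,x)\cap C=\{0\}$, then $v_i'x<h_P(v_i)$ for all $i$. For small $\varepsilon$ the new constraints hold strictly at $x$, and $N(Q_\varepsilon,x)=N(P,x)$.

Finally, suppose that some set of old and new constraints is simultaneously active at points of $Q_\varepsilon$ along a sequence $\varepsilon\to0$. All its outer normals then belong to $N(P,x)$, where $x$ is a limit point of those points. There are finitely many sets of constraints, so $\mathcal N(Q_\varepsilon)$ refines $\mathcal N(P)$ for small $\varepsilon$. □

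**Lemma 4.3.** *Let $P$ be a polytope and $\eta>0$. Choose $\theta_N\in(0,1)$ for each $N\in\mathcal N(P)$ with $\dim N\ge2$. There is a polytope $Q$ whose normal fan refines $\mathcal N(P)$ and has the following property. For each such $N$, one of the cones of $\mathcal N(Q)$ that lie in $N$ and have its dimension has angle $\theta_N\gamma(N)$, and all the others have angle less than $\eta$.*

We call the distinguished cone the *core* of $N$.

*Proof.* By shrinking a base of $N$ towards a relative interior point, we get a polyhedral cone $N^c\subset\operatorname{ri}N\cup\{0\}$ of the same dimension and of angle $\theta_N\gamma(N)$. Apply Lemma 4.2 to the cones $N^c$ successively, in order of decreasing dimension. The cone $N^c$ meets the earlier cores and the other untreated cones of $\mathcal N(P)$ only at $0$, so all of these survive its insertion. We obtain a normal fan that contains every core.

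There is an $r>0$ such that each convex subcone of $N$, of the same dimension and of angle at least $\eta$, contains a ball of $\operatorname{span}N$ of radius $r$ centred at a unit vector. This holds because a convex subset of the unit ball with volume bounded below has inradius bounded below. Choose a finite subset $Y_N$ of $(\operatorname{ri}N\setminus N^c)\cap\mathbb S^{n-1}$ at distance less than $r$ from every point of that set.

Apply Lemma 4.2 successively to the rays through the points of all the sets $Y_N$. The cores and the rays already inserted survive each step. Let $Q$ be the final polytope.

Suppose that $C\in\mathcal N(Q)$ lies in $N$, has its dimension, differs from $N^c$, and satisfies $\gamma(C)\ge\eta$. Its relative interior misses $N^c$, so it contains a point of $Y_N$. This is impossible, since a ray of a fan does not meet the relative interior of a cone of that fan of dimension at least $2$. □

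**Theorem 4.1.** *For every $(\tau_0,\dots,\tau_{n-2})\in[0,1]^{n-1}$ there is an LFM system $\sigma$ in $\mathbb R^n$, not LOP, whose solution set is a convex body and which satisfies $p_j(\sigma)=\tau_j$ for $0\le j\le n-2$.*

*Proof.* We construct $F$ as an infinite Minkowski sum of polytopes and take for $\sigma$ the system of its supporting half-spaces. Cones are identified with their traces on the sphere, $\|\cdot\|$ denotes the total variation norm, and $0\le j\le n-2$.

Two standard properties of area measures are needed (Schneider (2014), Sections 4.2 and 5.1). First, for a polytope $P$, the measure $\Psi_j(P,\cdot)$ is concentrated on the cones of $\mathcal N_j(P)$ and is a multiple of $\mathcal H^{n-1-j}$ on each of them. Second, $\Psi_j(P+Q,\cdot)\ge\Psi_j(P,\cdot)$ for compact convex $P,Q$, because mixed area measures are non-negative. Hence

$$\|\Psi_j(P+Q,\cdot)-\Psi_j(P,\cdot)\|=V_j(P+Q)-V_j(P). \tag{4.2}$$

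*Step 1: the construction.* We define polytopes $P_m$ and sets $E_{j,m}$, each a union of cones of $\mathcal N_j(P_m)$. Write $\psi_{j,m}=\Psi_j(P_m,\cdot)/V_j(P_m)$. Begin with any $n$-dimensional polytope $P_0$ and with $E_{j,0}=\emptyset$.

Given stage $m$, put $r_j=\psi_{j,m}(E_{j,m})$. Assign a number to each cone of $\mathcal N_j(P_m)$ as follows:

| | cones in $E_{j,m}$ | other cones |
|---|---|---|
| $r_j>\tau_j$ | $\tau_j/r_j$ | $0$ |
| $r_j=\tau_j$ | $1$ | $0$ |
| $r_j<\tau_j$ | $1$ | $(\tau_j-r_j)/(1-r_j)$ |

Choose $\theta_N\in(0,1)$ within $2^{-m}$ of the number assigned to $N$. Lemma 4.3, with $\eta=2^{-m}$, gives a polytope $Q_m$, which we translate so that it contains $0$. Let $E_{j,m+1}$ be the union of the cores of the cones of $\mathcal N_j(P_m)$. The core of $N$ has $\psi_{j,m}$-mass $\theta_N\psi_{j,m}(N)$. Therefore

$$|\psi_{j,m}(E_{j,m+1})-\tau_j|\le2^{-m},\qquad \psi_{j,m}(E_{j,m}\,\triangle\,E_{j,m+1})\le|r_j-\tau_j|+2^{-m}. \tag{4.3}$$

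Put $P_{m+1}=P_m+\lambda_mQ_m$ with $\lambda_m>0$. Its normal fan is $\mathcal N(Q_m)$. By (4.2) and the continuity of $V_j$, we can take $\lambda_m$ so small that $\operatorname{diam}(\lambda_mQ_m)\le2^{-m}$ and

$$\|\psi_{j,m+1}-\psi_{j,m}\|\le2^{-m}\quad\text{for all }j. \tag{4.4}$$

The set $F=P_0+\sum_m\lambda_mQ_m$ is a convex body having every $P_m$ as a summand. It is not a polytope, since its normal fan would then refine infinitely many successively finer fans. So $\sigma$ is not LOP.

*Step 2: the limit sets.* By (4.2), $\psi_{j,m}$ converges in total variation to $\psi_j=\Psi_j(F,\cdot)/V_j(F)$. From (4.3) and (4.4) we obtain

$$\psi_j(E_{j,m})\to\tau_j,\qquad \psi_j(E_{j,m}\,\triangle\,E_{j,m+1})\le7\cdot2^{-m}\quad(m\ge1).$$

By the Borel-Cantelli lemma, the indicator functions of the sets $E_{j,m}$ converge $\psi_j$-almost everywhere. Thus $E_j=\liminf_mE_{j,m}$ satisfies $\psi_j(E_j)=\tau_j$. In view of Lemma 4.1, it remains to prove that $E_j$ and $U_j(F)$ differ by a $\psi_j$-null set.

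*Step 3: identification of $U_j(F)$.* Being the limit of the $\psi_{j,m}$ in total variation, $\psi_j$ vanishes on $\mathcal H^{n-1-j}$-null sets and is concentrated on the cones of $\bigcup_m\mathcal N_j(P_m)$. So we need only consider vectors $u$ that lie in one of these cones and in no cone of smaller dimension of any $\mathcal N(P_m)$. Let $N_m(u)$ be the cone of $\mathcal N(P_m)$ that contains $u$ in its relative interior. These cones decrease with $m$ and have dimension $n-j$ for large $m$. Moreover, $u\in E_j$ if, and only if, $N_{m+1}(u)$ is the core of $N_m(u)$ for all large $m$.

Suppose that $u\in U_j(F)$. Then $u\in\operatorname{ri}C$ for an $(n-j)$-dimensional cone $C$ on which $h_F$ is linear. The support function of a summand of $F$ is also linear on $C$, so (4.1) gives $C\subset N_m(u)$ for every $m$. For large $m$ we have $\gamma(N_{m+1}(u))\ge\gamma(C)\ge 2^{-m}$, and so $N_{m+1}(u)$ must be the core of $N_m(u)$. Hence $u\in E_j$.

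Conversely, if $u\in E_j$, then $u$ lies in the intersection of a chain formed by a cone of some $\mathcal N_j(P_m)$, its core, the core of that core, and so on. A chain is determined by its starting stage and its first cone, so there are countably many chains. Each intersection is a closed convex cone of dimension at most $n-j$ on which $h_F=\lim h_{P_m}$ is linear. The intersections of smaller dimension, and the relative boundaries of the others, are $\psi_j$-null. Hence almost every $u\in E_j$ belongs to $U_j(F)$. □

**Remark 4.1.** Take all $\tau_j=1$. By Corollary 3.1, the resulting system, although not LOP, almost surely has an LFM union with a randomly touching copy of itself. More generally, let $I\subset\{1,\dots,n-1\}$ be arbitrary. By Corollary 3.2, some LFM system remains LFM almost surely after the addition of a random touching $k$-flat when $k\in I$, and almost surely loses this property when $k\notin I$.

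Semialgebraic solution sets are much more rigid. We use two known facts. In a semialgebraic family of sets, the countable members are finite and have bounded cardinality (Bochnak et al. (1998)). If $2\le d\le n$ and all $d$-dimensional sections of a convex body through an interior point are polytopes, then the body is a polytope (Klee (1959)).

**Theorem 4.2.** *Let $\sigma$ be an LFM system whose solution set is a semialgebraic convex body, and let $0\le j\le n-2$. Then $p_j(\sigma)=1$ if, and only if, $\sigma$ is LOP.*

*Proof.* If $\sigma$ is LOP, then $F$ is a polytope and $p_j=1$.

Conversely, assume that $p_j=1$. Put $k=n-1-j\ge1$ and $L=\mathbb R^k\times\{0\}$. For $\rho\in SO(n)$ and $y\in\mathbb R^j$, let $E=E(\rho,y)=\rho(\mathbb R^{k+1}\times\{y\})$. We only consider pairs for which $E$ meets $\operatorname{int}F$. A *vertex* of $F\cap E$ is a point whose normal cone relative to $E$ has dimension $k+1$. Distinct vertices have normal cones with disjoint interiors, so the vertices are countable. Their sets form a semialgebraic family. Hence their number is bounded by some $m_0$ independent of $E$.

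The $k$-flat that supports $F\cap E$ inside $E$, with outer normal $\rho e_{k+1}$, touches $F$. It equals $q+\rho L$, where $q=\rho(0,s,y)$ for some $s\in\mathbb R$. By Lemma 3.1 and Corollary 3.2, for almost every $\rho$ and $\mathcal H^j$-almost every $q$, the touching flat $q+\rho L$ meets $F$ in a single point $x$, and

$$N(F,x)+\rho L^\perp=\mathbb R^n .$$

The map $q\mapsto y$ is Lipschitz, so this holds for almost every $(\rho,y)$. The normal cone of $F\cap E$ at $x$, relative to $E$, then projects onto the whole of $\rho L$. It also contains $\rho e_{k+1}$, so $x$ is a vertex.

Replacing $\rho$ by $\rho\vartheta$, where $\vartheta\in SO(k+1)$ acts on the first $k+1$ coordinates, preserves both $E$ and $\nu$. By Fubini's theorem, for almost every $(\rho,y)$, almost every direction of $E$ is normal to $F\cap E$ at a vertex. The support function of such a section agrees almost everywhere, and hence everywhere, with that of the convex hull of its vertices. So the section is a polytope with at most $m_0$ vertices.

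Sections that meet $\operatorname{int}F$ depend continuously on the flat, and limits of polytopes with at most $m_0$ vertices are polytopes. Thus every $(k+1)$-dimensional section through an interior point is a polytope. By Klee's theorem $F$ is a polytope, and $\sigma$ is LOP. □

Since all the weights in (3.8) are positive, we obtain the following.

**Corollary 4.1.** *Let $\sigma^1,\sigma^2$ be LFM systems whose solution sets are semialgebraic convex bodies. Then $\mathbb P(\sigma^1,\sigma^2)=1$ if, and only if, both systems are LOP.*

## 5 An Application to Haar Duality

Write $\sigma^1\cup g\sigma^2=\{a_t'x\ge b_t,\ t\in T\}$, and let $(P)$ be the problem of minimizing $c'x$ subject to this system. Its Haar dual $(D)$ maximizes $\sum_t\lambda_tb_t$ over the finitely supported $\lambda\ge0$ such that $\sum_t\lambda_ta_t=c$. In general, a failure of the LFM property only guarantees that multipliers are missing for some cost vector. At almost every contact where it fails, they are missing for almost all cost vectors.

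**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, the following holds for $\mu$-almost every $g\in\mathcal C$. There is no duality gap for any $c$. If (3.5) holds, then $(D)$ is solvable for every $c$. Otherwise, the vectors $c$ for which $(D)$ is solvable lie in a hyperplane.*

*In particular, let $F^1,F^2$ be convex bodies, let $g$ be a random contact, and let $c$ be an independent random vector with a density. Then $(D)$ is solvable with probability (3.8).*

*Proof.* For almost every $g$, the feasible set is $\{x_g\}$. The absence of a gap for a bounded feasible set is well known, and we recall the argument. Boundedness gives $\operatorname{cone}\{a_t,\ t\in T\}=\mathbb R^n$. So the dual value is a finite concave, and hence continuous, function of $c$. Its hypograph is closed and contains the cone generated by the vectors $(a_t;b_t)$ and $(0;-1)$. By the generalized Farkas lemma, it contains $(c;c'x_g)$. Together with weak duality, this excludes a gap.

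Complementary slackness now shows that $(D)$ is solvable exactly when $c\in A(\sigma^1\cup g\sigma^2,x_g)$. Apply Theorem 3.1(i), and then Corollary 3.1 and Fubini's theorem. □

**Example 5.1.** Let $m\ge2$. Consider the affine space of symmetric $m\times m$ matrices of trace one, with the trace inner product, so that $n=\binom{m+1}2-1$. Let $\sigma=\{v'Xv\ge0,\ \|v\|=1\}$. The active cone at a solution $X$ consists of the traceless parts of the matrices $Y\succeq0$ with $XY=0$. This is the whole cone of inner normals, so $\sigma$ is LFM.

At a matrix of corank $r$, the active cone has dimension $\binom{r+1}2$, and the solutions of corank $r$ form a manifold of that codimension. Hence, by Corollary 3.2, the addition of a random touching $k$-flat gives an FM system with positive probability if, and only if, $k+1=\binom{r+1}2$ for some $r\le m-1$. These exceptional dimensions are already visible in Theorem 2 of Jiang and Sturmfels (2021), where they correspond to the Chow forms missing from the bad locus. By Theorem 4.2, the probability is less than $1$ for every $1\le k\le n-1$.

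Let us compute it for $m=3$, where $n=5$ and the only exceptional value is $k=2$. The nearest point of $F$ to a matrix is found by projecting its vector of eigenvalues on a triangle. Scale this triangle so that, in coordinates $(a,b)$, it has a vertex at $(1,0)$ and the opposite side is $a=-1/2$, $|b|\le\sqrt3/2$. By the Weyl integration formula, Lebesgue measure induces on the eigenvalues a density proportional to $|b(3a^2-b^2)|$. Up to a common factor, the volumes of the outer $\varepsilon$-parallel sets over the matrices of rank one and of rank two are

$$2\int_0^\varepsilon\!\!\int_0^{\pi/3}s^2\sin\phi\,\big(3(1+s\cos\phi)^2-s^2\sin^2\phi\big)\,d\phi\,ds,\qquad 2\int_0^\varepsilon\!\!\int_0^{\sqrt3/2}b\,\big(3(\tfrac12+s)^2-b^2\big)\,db\,ds .$$

By the local Steiner formula, the masses that $\Phi_2$ gives to the two strata are proportional to the coefficients of $\varepsilon^3$, which are $1$ and $3/4$. The set $X_2$ is the stratum of rank one. Therefore

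$$(p_0,p_1,p_2,p_3)=(0,\,0,\,4/7,\,0),$$

and a random plane touching the set of positive semidefinite $3\times3$ matrices of trace one yields an FM system with probability $4/7$.
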